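# Stochastic Neighbor Embedding Unrolls the Data Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Neighbor embeddings are among the most widely used tools for visualizing data. They are known to separate clusters, but it has remained open whether they recover the coordinates of a manifold. We prove that stochastic neighbor embedding (SNE) does. Our main result bounds the mean squared error of *every* embedding, up to one rigid motion, by its SNE loss and terms that measure model mismatch and gaps in the sample. The constant does not depend on the sample size, the bandwidth or the ambient dimension. With a fixed bandwidth, SNE recovers an isometrically embedded domain from an $\varepsilon$-net with the minimax error $O(\varepsilon^2)$, even if the domain has holes. With perplexity $k$, it inverts conformal embeddings of uniform latents whenever $k\to\infty$ and $k/n\to0$. The proof rests on a geometric rigidity inequality that makes no assumption on orientation.

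## 1 Introduction

SNE (Hinton & Roweis, 2002) started a family of visualization methods that includes t-SNE (van der Maaten & Hinton, 2008). It turns the distances around each data point into a probability distribution over neighbors, and then looks for a low-dimensional configuration with similar distributions. The basic test of such a method is whether it can unroll a Swiss roll. For Isomap this was answered at the outset (Bernstein et al., 2000). For neighbor embeddings, the recovery guarantees we know of concern clusters, and consistency on manifolds is the subject of current work (Calder et al., 2026).

There are reasons to doubt a positive answer. At bandwidth $h$, the loss is almost blind to distances much larger than $h$, so small errors could accumulate over $1/h$ successive neighborhoods. Each neighborhood is determined only up to a reflection, so the embedding could fold. At a fixed perplexity, a positive fraction of the neighborhoods are also badly sampled.

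We show that the loss nevertheless controls the global geometry. We make three contributions:

- We prove that the squared error of any embedding is bounded linearly by its loss (Theorem 1). The bound applies to the output of any optimizer.
- We show that SNE with a fixed bandwidth is minimax optimal for isometric manifold learning from $\varepsilon$-nets, without convexity of the domain (Theorem 2).
- We show that SNE and symmetric SNE with the usual perplexity calibration recover conformal coordinates, however slowly the perplexity grows (Theorem 3).

## 2 Related Work

**Neighbor embeddings.** Cluster recovery was proved for SNE by Shaham & Steinerberger (2017), and for t-SNE by Arora et al. (2018), Linderman & Steinerberger (2019) and Cai & Ma (2022). Large-sample limits are known for t-SNE with perplexity proportional to $n$ (Auffinger & Fletcher, 2023) and for a modified t-SNE energy (Murray & Pickarski, 2024). Closest to us, Calder et al. (2026) derive continuum energies for t-SNE and symmetric SNE by evaluating the loss on fixed smooth maps, and show that the SNE energy has a minimizer. We control the minimizers of the finite-sample loss and identify them with the latent coordinates.

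**Manifold learning.** The isometric model underlies Isomap (Tenenbaum et al., 2000). Donoho & Grimes (2003) treated nonconvex domains, and de Silva & Tenenbaum (2002) introduced the conformal model with uniform latents. For convex domains and $\varepsilon$-dense samples, Arias-Castro & Chau (2020) showed that the minimax error is of order $\varepsilon^2$, and attained it by reconstructing a mesh. We use their corrugation construction for the lower bound. Trilateration (see Arias-Castro et al., 2020) and the alignment of local charts (Zhang & Zha, 2004) are standard tools in this area.

**Identifiability and rigidity.** SNE is closely related to contrastive learning (Damrich et al., 2023; Hu et al., 2023). Zimmermann et al. (2021) showed that an encoder which exactly matches a distance-based conditional is an isometry. They eliminate the normalizing constant by evaluating both conditionals on the diagonal. Proposition 1 is a quantitative form of that step for a loss with no diagonal terms.

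We also use the rigidity theorem of Friesecke et al. (2002), which Buchholz & Schölkopf (2024) applied to representation learning. That theorem requires a consistent orientation. We derive the orientation from the repulsion in the loss, using the classical fact that volume-preserving 1-Lipschitz maps are isometries (see Burago & Ivanov, 2010).

## 3 Theory

Given data $x_1,\dots,x_n\in\mathbb R^N$ and an embedding $Y=(y_1,\dots,y_n)$ in $\mathbb R^d$, define distributions on the indices $j\ne i$ by

$$
P_i(j)\propto e^{-|x_i-x_j|^2/\sigma_i^2},\qquad Q_i^Y(j)=\frac{e^{-|y_i-y_j|^2}}{S_i^Y},\qquad S_i^Y=\sum_{j\ne i}e^{-|y_i-y_j|^2}.
$$

SNE minimizes

$$
\mathcal L(Y)=\frac1n\sum_{i=1}^n \mathrm{KL}(P_i\,\|\,Q_i^Y). \tag{1}
$$

The bandwidths $\sigma_i$ are either fixed or calibrated to a *perplexity* $k$, meaning that each $P_i$ has entropy $\log k$. If ties prevent this, we take the limit $\sigma_i\to0$. *Symmetric SNE* minimizes the KL divergence from $(P_i(j)+P_j(i))/2n$ to the distribution on pairs proportional to $e^{-|y_i-y_j|^2}$.

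The data are generated as $x_i=g(z_i)$. The latents $z_i$ lie in a bounded, connected Lipschitz domain $\Omega\subset\mathbb R^d$ of volume one, with $d\ge2$. For some $\kappa\ge1$ and all $z,z'\in\Omega$, we assume

$$
\kappa^{-1}|z-z'|\le|g(z)-g(z')|\le\kappa|z-z'|. \tag{2}
$$

We call $g$ *isometric* if

$$
\big||g(z)-g(z')|^2-|z-z'|^2\big|\le\kappa|z-z'|^4, \tag{3}
$$

and *conformal* if, for some positive function $\lambda$,

$$
\big||g(z)-g(z')|^2-\lambda(z)^2|z-z'|^2\big|\le\kappa|z-z'|^3. \tag{4}
$$

These conditions hold for every $C^2$ isometric, respectively conformal, embedding of a neighborhood of $\overline\Omega$ (Appx. A.1).

For a scale $h>0$, write $\zeta_i=z_i/h$, $Z=(\zeta_1,\dots,\zeta_n)$, $\Omega_h=\Omega/h$ and $m=nh^d$. The error of an embedding is

$$
\mathrm{err}(Y)^2=\min_T\frac1n\sum_{i=1}^n|h\,y_i-Tz_i|^2,
$$

where $T$ ranges over the rigid motions of $\mathbb R^d$, including reflections.

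The argument has three parts. First, the loss on a neighborhood bounds its distance from a rigid motion. Second, these local motions agree with a single global one. Third, the true configuration $Z$ has small loss. The first two parts hold for arbitrary distributions $P_i$. All proofs are in the appendix.

### 3.1 A small loss makes the embedding locally isometric

Fix a maximal 1-separated set $\mathcal A\subset\Omega_h$, and let $\rho=\rho(\Omega)$ be the constant chosen in Appx. A.1. Each $a\in\mathcal A$ has a *cell* and a *patch*,

$$
V_a=\{i:|\zeta_i-a|<1\},\qquad I_a=\{i:|\zeta_i-a|<\rho\}.
$$

**Definition 1** (Regular points). Given $K\ge1$, a point $a\in\mathcal A$ is *regular* if

- (R1) $|V_b|\ge m/K$ for all $b\in\mathcal A$ with $|a-b|\le\rho$;
- (R2) $P_i(j)\ge (Km)^{-1}e^{-K|\zeta_i-\zeta_j|^2}$ for all $i\in I_a$ and all $j\ne i$.

We measure the local loss by

$$
\ell_i=\mathrm{KL}(P_i\|Q_i^Y)+\mathrm{KL}(P_i\|Q_i^Z),\qquad L_a=\frac1m\sum_{i\in I_a}\ell_i .
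$$

**Proposition 1** (Patches are nearly rigid). *There are $C,h_0>0$, depending only on $\Omega$ and $K$, with the following property. Let $h\le h_0$, $m\ge4K$, and let $a$ be regular. For every $Y$ there is a rigid motion $T_a$ such that*

1. $\sum_{j\in I_a}|y_j-T_a\zeta_j|^2\le CmL_a$;
2. *some $i\in I_a$ has $y_i=T_a\zeta_i$ and $\ell_i\le CL_a$;*
3. $\sum_{j:|\zeta_j-a|\le r}|y_j-T_a\zeta_j|^2\le Cm\,e^{Cr^2}(1+L_a)$ *for all $r\ge1$.*

The third bound lets us bridge gaps in the sample.

### 3.2 Local isometries that do not overlap form one isometry

A map whose gradient is orthogonal almost everywhere need not be rigid, as a folded sheet of paper shows. Folding creates overlap, however, and overlap is the only obstruction.

**Proposition 2** (Rigidity without orientation). *Let $1<p<\infty$ and let $u\in C^1(\Omega;\mathbb R^d)$ have bounded gradient. Let $E\subset\Omega$ be a measurable set such that $u$ is injective on $B\setminus E$ for every ball $B\subset\Omega$. Then there is $R\in O(d)$ with*

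$$
\int_\Omega|\nabla u-R|^p\le C(\Omega,p)\Big(\int_\Omega \mathrm{dist}^p(\nabla u,O(d))+|E|\Big).
$$

SNE penalizes overlap, because it creates neighbors that the data do not have. To state the resulting bound, let $r_a$ be the distance from $a\in\mathcal A$ to the nearest regular point. Define the *sampling defect*

$$
W=h^d\sum_{a\text{ irregular}}e^{\Gamma r_a^2}.
$$

It is zero if all points are regular, and infinite if none is.

**Theorem 1** (The loss bounds the global error). *There are $C,\Gamma,h_0>0$, depending only on $\Omega$ and $K$, such that if $h\le h_0$, $m\ge4K$ and $W\le1$, then every embedding $Y$ satisfies*

$$
\mathrm{err}(Y)^2\le C\big(\mathcal L(Y)+\mathcal L(Z)+W\big).
$$

No factor of $1/h$ appears, so local errors do not accumulate.

### 3.3 SNE with a fixed bandwidth recovers isometric coordinates

Here the sample may be deterministic and nonuniform, and we allow bounded noise.

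**Theorem 2.** *Let $g$ satisfy (2) and (3), let $|x_i-g(z_i)|\le\tau\le h$, and set $\sigma_i=h$. Suppose that every ball of radius $h$ centered in $\Omega$ contains between $m/\kappa$ and $\kappa m$ latents. There are $C,h_0,m_0>0$, depending only on $\Omega$ and $\kappa$, such that for $h\le h_0$ and $m\ge m_0$,*

$$
\mathrm{err}(Y)^2\le C\big(\mathcal L(Y)+h^4+\tau^2/h^2\big)\qquad\text{for all }Y.
$$

*Every minimizer $\hat Y$ of $\mathcal L$ satisfies $\mathrm{err}(\hat Y)\le C(h^2+\tau/h)$.*

Call the latents an *$\varepsilon$-net* if they are $\varepsilon/\kappa$-separated and every point of $\Omega$ is within $\varepsilon$ of one of them.

**Corollary 1.** *Let $g$ satisfy (2) and (3), let $\tau=0$ and $\sigma_i=h$, and let $C'$ be a sufficiently large constant. For all large $n$:*

1. *If the latents form an $\varepsilon$-net and $h=C'\varepsilon$, then $\mathrm{err}(\hat Y)\le C\varepsilon^2\asymp n^{-2/d}$.*
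2. *If they are i.i.d. with a density in $[1/\kappa,\kappa]$ and $h=C'(\log n/n)^{1/d}$, then $\mathrm{err}(\hat Y)\le C(\log n/n)^{2/d}$ with probability at least $1-1/n$.*

### 3.4 SNE with calibrated perplexity recovers conformal coordinates

Calibration divides out the local scale of the data. For uniform latents, that scale is the unknown conformal factor $\lambda$.

**Theorem 3.** *Let $g$ satisfy (2) and (4), and let the latents be i.i.d. uniform on $\Omega$. There are $C,k_0$, depending only on $\Omega$ and $\kappa$, with the following property. For an integer perplexity $k_0\le k\le n/k_0$, set $h=(\pi e)^{-1/2}(k/n)^{1/d}$. Then there is a random variable $\xi\ge0$ with*

$$
\mathbb E\,\xi\le C\Big(\frac1k+\Big(\frac kn\Big)^{1/d}\Big)
$$

*such that $\min\{1,\mathrm{err}(Y)^2\}\le C\mathcal L(Y)+\xi$ for all $Y$. Every minimizer $\hat Y$ of SNE or of symmetric SNE satisfies $\min\{1,\mathrm{err}(\hat Y)^2\}\le\xi$.*

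Both methods are therefore consistent whenever $k\to\infty$ and $k/n\to0$. The condition $k\gtrsim\log n$, familiar from neighborhood graphs, is not needed.

## 4 Examples and Sharpness

**Examples.** Theorem 2 covers the Swiss roll, with or without holes, under any density bounded above and below. Theorem 3 covers the uniformly sampled Swiss roll and the conformal fishbowl, which is the stereographic image of a uniform disk.

The two bandwidth rules can give different answers. Let $g(z)=e^z$ on the unit square in $\mathbb C$, with uniform latents. With a fixed bandwidth, the rescaled data themselves have zero loss. With calibrated perplexity, SNE returns their logarithms.

**Sharpness.** In Theorem 2 with $\tau=0$, take $Y=(1+t)Z$ with $h^2\le t\le1$. Its error is of order $t$, and its loss is $O(t^2)$ by Lemma 1 in Appx. A.5. The linear dependence on the loss is thus optimal. So is the rate on nets, by the construction of Arias-Castro & Chau (2020), which we recall in Appx. A.7.

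**Proposition 3** (Minimax lower bound). *Let $\Omega=(0,1)^d$, $N>d$, and let $\kappa$ be large enough. For arbitrarily small $\varepsilon$, there are two isometric models whose latents are $\varepsilon$-nets and whose data coincide, such that every embedding has error at least $c\varepsilon^2$ in one of them.*

## 5 Conclusion

Minimizing the SNE loss recovers the latent coordinates in both classical models of manifold learning, and does so at the optimal rate on isometrically embedded nets. Attraction fixes the shape of each neighborhood, and repulsion fixes their relative orientations.

We assume that the embedding dimension equals the intrinsic dimension. We do not show that gradient descent reaches a small loss, or that the rate in Theorem 3 is optimal, and our constants are not explicit. The proof uses the Gaussian output kernel and makes no claim about t-SNE.

## A Appendix

### A.1 Assumptions and known results

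Matrix norms are Frobenius norms unless stated otherwise. The positive constants $c,C$ may change from line to line, and depend only on the quantities named in the statement being proved.

**Generative process.** For a $C^2$ embedding of a neighborhood of $\overline\Omega$, compactness reduces (2)–(4) to nearby pairs. There, (2) and (4) follow from Taylor's formula. For (3), let $\omega$ be the unit-speed image of the segment from $z$ to $z'$, of length $l$. Then

$$
|g(z)-g(z')|^2=l^2-\tfrac12\iint|\omega'(s)-\omega'(t)|^2\,ds\,dt=l^2-O(l^4).
$$

**Existence of minimizers.** Suppose all $P_i(j)>0$ and $n\ge d+2$. On a sublevel set of either loss, any two squared interpoint distances differ by a bounded amount. The diameter of $Y$ is then bounded, since otherwise a rescaled limit would give $n$ equidistant points in $\mathbb R^d$. Hence minimizers exist.

**Domain.** We use three standard properties of bounded, connected Lipschitz domains.

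- (G1) For $x\in\Omega$ and $0<r\le\operatorname{diam}\Omega$, the set $B(x,r)\cap\Omega$ contains a ball of radius $cr$.
- (G2) There are a ball $B_0\subset\Omega$ and $A\ge1$ such that each $x\in\Omega$ has a chain of balls $B_0,B_1,\ldots\subset\Omega$ with radii tending to zero, $x\in AB_l$, and $|B_l\cap B_{l+1}|\ge|B_l\cup B_{l+1}|/A$. Here $AB_l$ is the concentric dilate.
- (G3) The points of $\Omega$ within $t$ of $\partial\Omega$ have volume at most $Ct$.

The chain in (G2) runs through the interior and then down an interior cone with vertex $x$; see Hajłasz & Koskela (2000) for such chains.

**Theorem A** (Friesecke et al., 2002; for $p\ne2$ see Conti & Schweizer, 2006). *Let $\Omega\subset\mathbb R^d$ be a bounded, connected Lipschitz domain, $d\ge2$, and $1<p<\infty$. For each $u\in W^{1,p}(\Omega;\mathbb R^d)$ there is $R\in SO(d)$ with*

$$
\|\nabla u-R\|_{L^p}\le C(\Omega,p)\,\|\mathrm{dist}(\nabla u,SO(d))\|_{L^p}.
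$$

**Frames.** By (G1), we can fix $\rho$ so that, for small $h$, each $B(a,\rho-5)\cap\Omega_h$ contains a closed ball of radius $8d$. Let $o$ be its center. Choose $a^0,\dots,a^d\in\mathcal A$ within distance one of $o,\,o+8d\mathbf e_1,\dots,o+8d\mathbf e_d$.

We call the disjoint cells $V_{a^0},\dots,V_{a^d}$ the *frame* of $a$. They lie in $I_b$ whenever $|a-b|\le3$. For any choice of $i_l\in V_{a^l}$, the matrix with columns $\zeta_{i_l}-\zeta_{i_0}$ is within $4\sqrt d$ of $8d\,\mathrm{Id}$. Consequently,

$$
\text{its singular values lie in }[1,C]. \tag{5}
$$

### A.2 Proof of Proposition 1

Summing (R2) over $j$ gives, for $r\ge1$,

$$
\#\{j:|\zeta_j-a|\le r\}\le Cm\,e^{Cr^2}. \tag{6}
$$

In particular, $|I_a|\le Cm$.

**From the loss to distances.** Put $b_i=\log(S_i^Y/S_i^Z)$ and, for all $i,j$,

$$
M_{ij}=|y_i-y_j|^2-|\zeta_i-\zeta_j|^2+b_i .
$$

For $j\ne i$, this equals $\log(Q_i^Z(j)/Q_i^Y(j))$. Let $\psi(t)=\min\{t^2,|t|\}$. Since $t-1+e^{-t}\ge\psi(t)/3$,

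$$
\mathrm{KL}(P\|Q)=\sum_j\Big(P(j)\log\frac{P(j)}{Q(j)}-P(j)+Q(j)\Big)\ge\frac13\sum_jP(j)\,\psi\Big(\log\frac{P(j)}{Q(j)}\Big).
$$

Together with $\psi(s-t)\le4\psi(s)+4\psi(t)$, this gives

$$
\sum_{j\ne i}P_i(j)\,\psi(M_{ij})\le12\,\ell_i. \tag{7}
$$

For $i\in I_a$, (R2) then implies

$$
\sum_{j\in I_a\setminus\{i\}}\psi(M_{ij})\le Cm\,\ell_i. \tag{8}
$$

**Eliminating the normalizers.** Draw three distinct indices uniformly from each cell of the frame, independently across cells, and call them *anchors*. Each anchor is uniform on at least $m/K$ indices of $I_a$. Given one anchor, any other is uniform on at least $m/(2K)$ indices. Taking expectations and using (8), we find a set $\mathcal S$ of $3d+3$ anchors with

$$
\sum_{i\in\mathcal S}\ell_i+\sum_{i\ne j\in\mathcal S}\psi(M_{ij})\le CL_a .
$$

Hence $\delta:=\max_{i\ne j\in\mathcal S}|M_{ij}|\le C(\sqrt{L_a}+L_a)$.

Expanding the squares shows that $M$ has rank at most $2d+2$. Its $\mathcal S\times\mathcal S$ submatrix is therefore singular, and cannot be strictly diagonally dominant. As $M_{ii}=b_i$, some anchor has $|b_i|\le(3d+2)\delta$. Since $b_i-b_j=M_{ij}-M_{ji}$, it follows that

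$$
|b_i|\le C\delta,\qquad\big||y_i-y_j|^2-|\zeta_i-\zeta_j|^2\big|\le C\delta\qquad(i,j\in\mathcal S). \tag{9}
$$

Pick one anchor $i_l$ from each cell of the frame, and let $i=i_0$. We will choose $T_a$ with $T_a\zeta_i=y_i$, which gives claim 2. Any such motion satisfies

$$
|y_j-T_a\zeta_j|^2\le2|M_{ij}|+2|b_i|+4|\zeta_j-\zeta_i|^2. \tag{10}
$$

For $j\ne i$ with $|\zeta_j-a|\le r$, multiply the right side by $Kme^{K(r+\rho)^2}P_i(j)\ge1$ and sum over $j$. Using (7), (9) and $|t|\le1+\psi(t)$, we obtain claim 3.

**Trilateration.** If $L_a\ge1$, let $T_a$ be the translation taking $\zeta_i$ to $y_i$. Claim 1 then follows from claim 3 with $r=\rho$.

Suppose $L_a<1$, so that $\delta\le C\sqrt{L_a}$. Define a linear map by $F(\zeta_{i_l}-\zeta_i)=y_{i_l}-y_i$. By polarization, (5) and (9), $|F^\top F-\mathrm{Id}|\le C\delta$. The polar decomposition gives $R\in O(d)$ with $|F-R|\le C\delta$. Set $T_a\zeta=y_i+R(\zeta-\zeta_i)$. After applying $T_a^{-1}$ to $Y$, we may assume that $T_a$ is the identity. Then $|y_{i_l}-\zeta_{i_l}|\le C\delta$.

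For any other $j\in I_a$, put $s_j=\max_l|M_{i_lj}|$. If $s_j>1$, then (10) gives $|y_j-\zeta_j|^2\le Cs_j$. If $s_j\le1$, all the distances involved are bounded, so

$$
|y_j-\zeta_{i_l}|^2=|\zeta_j-\zeta_{i_l}|^2+O(s_j+\delta),\qquad l=0,\dots,d.
$$

Subtracting the equation for $l=0$ yields $\langle y_j-\zeta_j,\zeta_{i_l}-\zeta_i\rangle=O(s_j+\delta)$. By (5), $|y_j-\zeta_j|\le C(s_j+\delta)$.

In both cases $|y_j-\zeta_j|^2\le C(\psi(s_j)+L_a)$. Summing over $j$ and applying (8) to the anchors proves claim 1. ∎

### A.3 Proof of Proposition 2

Let $f=\mathrm{dist}(\nabla u,O(d))+\mathbf 1_E$, extended by zero outside $\Omega$.

**Step 1: A ball on which $f$ is small has one orientation.** We claim that for every $\theta>0$ there is $\eta=\eta(d,\theta)>0$ such that, for each ball $B\subset\Omega$,

$$
\frac1{|B|}\int_Bf\le\eta\quad\Longrightarrow\quad\frac1{|B|}\int_B|\nabla u-R_B|\le\theta\ \text{ for some }R_B\in O(d). \tag{11}
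$$

Otherwise, rescaling gives counterexamples $(u_s,E_s,f_s)$ on the unit ball $B$, where $f_s$ has average at most $\eta_s$ and $0<\eta_s\to0$. Let $R_s(x)$ be a measurable choice of nearest orthogonal matrix to $\nabla u_s(x)$. Then $\nabla u_s-R_s\to0$ in $L^1$.

After subtracting constants and passing to a subsequence, $u_s\to v$ in $L^1$ and almost everywhere, and $R_s\rightharpoonup\nabla v$ weakly in $L^2$. Thus $\nabla v$ has operator norm at most one, and $v$ is 1-Lipschitz.

The set $\{f_s\le\sqrt{\eta_s}\}$ omits only $o(1)$ of the volume of $B$. On it, $u_s$ is injective and $|\det\nabla u_s|\ge1-o(1)$. By Fatou's lemma and the area formula, every bounded open set $U$ satisfies

$$
|v^{-1}(U)|\le\liminf_s|u_s^{-1}(U)|\le|U|.
$$

Take $x,x'$ at distance $2r$ such that $B(x,r)$ and $B(x',r)$ lie in $B$. The map $v$ sends these two disjoint balls into $U=B(v(x),r)\cup B(v(x'),r)$. The volume inequality forces the latter two balls to be disjoint, so $|v(x)-v(x')|=2r$.

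Thus $v$ preserves distances locally, and $\nabla v$ is a constant $R\in O(d)$. Since $|R_s|=|R|$ pointwise, the weak convergence of $R_s$ is strong. Hence $\nabla u_s\to R$ in $L^1$, a contradiction.

**Step 2: The orientation propagates across scales.** Take $\theta=1/(4A)$, with $A$ from (G2). Let $\mathcal Mf$ be the Hardy–Littlewood maximal function, and put

$$
E'=\{x\in\Omega:(A+1)^d\mathcal Mf(x)>\eta\}.
$$

The maximal inequality gives $|E'|\le C\int f^p$.

If $x\in\Omega\setminus E'$, every ball in the chain of $x$ satisfies the hypothesis of (11). Averaging over $B_l\cap B_{l+1}$ gives $|R_{B_l}-R_{B_{l+1}}|\le2A\theta=1/2$. Orthogonal matrices with opposite determinants are at distance at least 2, so all $R_{B_l}$ have the determinant of $R_{B_0}$. The ball $B_0$ does not depend on $x$, and after reflecting $u$ we may assume that this determinant is $+1$.

By continuity, $|\nabla u(x)-R_{B_l}|\le2\theta\le1/2$ for large $l$. Any nearest orthogonal matrix to $\nabla u(x)$ therefore lies in $SO(d)$. Every orthogonal matrix is within distance 2 of $SO(d)$, so

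$$
\mathrm{dist}(\nabla u,SO(d))\le f+2\cdot\mathbf 1_{E'}\quad\text{on }\Omega.
$$

This also holds if $E'=\Omega$. Theorem A completes the proof. ∎

### A.4 Proof of Theorem 1

Write $\mathcal E=\mathcal L(Y)+\mathcal L(Z)+W$. For a function $f$ on $\mathcal A$, let $\langle f\rangle=h^d\sum_af_a$. Note that $\langle1\rangle\le C$.

**Step 1: One motion for each net point.** Let $a^*$ be a nearest regular point to $a$, and set $T_a=T_{a^*}$. For a constant $\gamma$, define

$$
w_a=e^{\gamma r_a^2},\qquad t_a=\begin{cases}L_a,&a\text{ regular},\\ e^{-r_a^2}(1+L_{a^*}),&a\text{ irregular}.\end{cases}
$$

We claim that, for $\gamma$ large enough,

$$
|V_a|\le Cmw_a,\qquad\sum_{j\in V_a}|y_j-T_a\zeta_j|^2\le Cm\,w_at_a, \tag{12}
$$

$$
|\nabla T_a-\nabla T_b|^2+|T_aa-T_ba|^2\le C(w_at_a+w_bt_b)\qquad\text{if }|a-b|\le3. \tag{13}
$$

The bounds (12) follow from (6) and Proposition 1, applied at $a^*$.

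For (13), suppose first that $a$ and $b$ are regular. The frame of $a$ lies in $I_a\cap I_b$. By claim 1 of Proposition 1 and (R1), each of its cells contains a $j$ with $|T_a\zeta_j-T_b\zeta_j|^2\le C(L_a+L_b)$. Since $T_a-T_b$ is affine, (5) gives (13).

Otherwise, as (13) is symmetric up to constants, we may assume that $a$ is irregular. Then $r_a\ge1$, and the cell $V_{b^*}$ lies within $2r_a+7$ of $a^*$. Apply claim 3 at $a^*$ and claim 1 at $b^*$. Some $j\in V_{b^*}$ then has

$$
|T_a\zeta_j-T_b\zeta_j|^2\le Ce^{Cr_a^2}(1+L_{a^*})+CL_{b^*}.
$$

Both maps are isometries and $|\zeta_j-a|\le Cr_a$, so (13) follows.

Fix such a $\gamma$ and put $\Gamma=d\gamma$. The patches have bounded overlap, and $\sum_ae^{-|a-b|^2}\le C$ for each $b$. Using $W\le1$, we obtain

$$
\langle t\rangle\le C\mathcal E,\qquad\langle w^d\rangle\le C,\qquad\max_aw_a\le1/h. \tag{14}
$$

**Step 2: Gluing.** Take a smooth partition of unity $(\varphi_a)$ on $\Omega_h$, with $\varphi_a$ supported in $B(a,2)$ and $|\nabla\varphi_a|\le C$. Let $u=\sum_a\varphi_aT_a$. Since $u-T_a=\sum_b\varphi_b(T_b-T_a)$, (13) gives

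$$
|u-T_a|^2+|\nabla u-\nabla T_a|^2\le CF_a\quad\text{on }B(a,1)\cap\Omega_h,\qquad F_a:=\sum_{|b-a|\le3}w_bt_b. \tag{15}
$$

**Step 3: The glued map rarely overlaps.** We will choose a large constant $\Lambda$ and then a small constant $\eta\le1$. Call $a$ *good* if it is regular and $L_a\le\eta$. Let $E$ consist of the points of $\Omega_h$ within $\Lambda+4$ of a net point that is not good.

Suppose that $u(x)=u(x')$ for distinct $x,x'\in B\setminus E$, where $B\subset\Omega_h$ is a ball. In the next two cases, $c$ and $C$ do not depend on $\Lambda$ or $\eta$.

*Case $|x-x'|\le\Lambda$.* All net points within distance 4 of the segment $[x,x']$ are good. Applying (13) and (15) in unit steps along it, we see that $\nabla u$ stays within $C\Lambda\sqrt\eta$ of one orthogonal matrix. If this quantity is less than one, integration along the segment gives $u(x)\ne u(x')$.

*Case $|x-x'|>\Lambda$.* Take net points $a,b$ within distance one of $x,x'$. By (15), $|T_ax-T_bx'|\le C$. Let $i$ be the index from claim 2 of Proposition 1 at $a$, and let $J=V_a\setminus\{i\}$. By claim 1 at $b$, there is a set $J'\subset V_b$, containing at least half of that cell, on which $|y_j-T_b\zeta_j|\le C$.

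Both $|J|$ and $|J'|$ lie in $[cm,Cm]$. For $j\in J'$ we have $|y_j-y_i|\le C$, but $|\zeta_j-\zeta_i|\ge\Lambda-\rho-3$. Consequently,

$$
P_i(J)\ge c,\qquad Q_i^Y(J')\ge c\,Q_i^Y(J),\qquad Q_i^Z(J')\le Ce^{-(\Lambda-\rho-3)^2}.
$$

Since $\ell_i\le C\eta$, Pinsker's inequality shows that $P_i$, $Q_i^Y$ and $Q_i^Z$ are within $C\sqrt\eta$ of each other in total variation. Therefore

$$
c\le C\sqrt\eta+Ce^{-(\Lambda-\rho-3)^2},
$$

which is false for large $\Lambda$ and small $\eta$.

Fix $\Lambda$ and $\eta$ so that both cases are impossible. Then $u$ is injective on each $B\setminus E$. Counting the net points that are not good gives $h^d|E|\le\min\{1,C\mathcal E\}$.

**Step 4: Global rigidity.** Let $p=2d/(d+1)$, so that $2/p=1+1/d$. By (14), (15) and Hölder's inequality,

$$
\Big(h^d\int_{\Omega_h}\mathrm{dist}^p(\nabla u,O(d))\Big)^{2/p}\le C\langle(wt)^{p/2}\rangle^{2/p}\le C\langle w^d\rangle^{1/d}\langle t\rangle\le C\mathcal E.
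$$

Also $(h^d|E|)^{2/p}\le C\mathcal E$. Apply Proposition 2 to the map $z\mapsto h\,u(z/h)$ on $\Omega$, and then the Sobolev–Poincaré inequality with exponent $p^*=2d/(d-1)$. We obtain a rigid motion $T$ with

$$
\Big(h^d\int_{\Omega_h}|u-T|^{p^*}\Big)^{2/p^*}\le C\mathcal E/h^2. \tag{16}
$$

Put $\Theta_a=\int_{B(a,1)\cap\Omega_h}|u-T|^2$. This domain of integration contains a ball of radius $c$, and $T_a-T$ is affine. So (15) gives $\sup_{B(a,1)}|T_a-T|^2\le C(F_a+\Theta_a)$. The cells cover the sample, and (12) yields

$$
\frac1n\sum_j|y_j-T\zeta_j|^2\le C\big(\langle wt\rangle+\langle wF\rangle+\langle w\Theta\rangle\big).
$$

By (14), the first two terms are at most $C\mathcal E/h^2$. By Hölder's inequality and (16), the third satisfies

$$
\langle w\Theta\rangle\le\langle w^d\rangle^{1/d}\langle\Theta^{p^*/2}\rangle^{2/p^*}\le C\mathcal E/h^2 .
$$

Multiplying by $h^2$ proves the theorem. ∎

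### A.5 Proofs for a fixed bandwidth

For a vector $U$, let $\nu_U(j)\propto e^{-U_j}$.

**Lemma 1.** *For all vectors $U,V$,*

$$
\mathrm{KL}(\nu_U\|\nu_V)\le\frac{\sum_j(U_j-V_j)^2e^{-\min(U_j,V_j)}}{\sum_je^{-\max(U_j,V_j)}}.
$$

*Proof.* Let $\phi(s)=\log\sum_je^{-U_j-s(V_j-U_j)}$. The divergence equals $\phi(1)-\phi(0)-\phi'(0)$, which is at most $\sup_{[0,1]}\phi''$. Here $\phi''(s)$ is the variance of $V-U$ under $\nu_{U+s(V-U)}$. Bound this variance by the second moment. ∎

**Proof of Theorem 2.** Fix $i$, and put $D_j=|\zeta_i-\zeta_j|^2$ and $U_j=|x_i-x_j|^2/h^2$. Then $P_i=\nu_U$ and $Q_i^Z=\nu_D$. By (2), (3) and $\tau\le h$,

$$
cD_j-C\le U_j\le CD_j+C,\qquad|U_j-D_j|\le C(h^2+\tau/h)(1+D_j)^2 .
$$

The upper bound on counts, summed over the cells, gives $\sum_j(1+D_j)^4e^{-cD_j}\le Cm$. For $m\ge2\kappa$, the lower bound gives $\sum_{j\ne i}e^{-CD_j}\ge cm$.

The first estimate bounds the normalizer of $P_i$ by $Cm$. Every net point is therefore regular for some $K=K(\Omega,\kappa)$, and $W=0$. Lemma 1 gives $\mathcal L(Z)\le C(h^2+\tau/h)^2$. Both claims now follow from Theorem 1, since $\mathcal L(\hat Y)\le\mathcal L(Z)$. ∎

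**Proof of Corollary 1.** For a net, (G1) and volume comparison show that $n\asymp\varepsilon^{-d}$, and that every ball of radius $h$ centered in $\Omega$ contains $\asymp(h/\varepsilon)^d$ latents.

For an i.i.d. sample, apply Chernoff's bound to the balls of radii $h/2$ and $3h/2$ around a maximal $h/2$-separated subset of $\Omega$. All counts are then $\asymp m$, with probability at least $1-Ch^{-d}e^{-cm}$.

In both cases the comparison constants do not depend on $C'$ once it is large. Theorem 2 therefore applies, with a larger $\kappa$. ∎

### A.6 Proofs for calibrated perplexity

Here $m=k(\pi e)^{-d/2}$. Define

$$
\mathcal R(Y)=\log\Big(\frac1n\sum_iS_i^Y\Big)-\frac1n\sum_i\log S_i^Y\ \ge0 .
$$

The output kernel is symmetric, so the symmetric SNE loss equals $\mathcal L(Y)+\mathcal R(Y)$ up to a term independent of $Y$.

**Lemma 2.** *Under the assumptions of Theorem 3, $\mathbb E[\mathcal L(Z)+\mathcal R(Z)]\le C(1/k+h)$.*

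*Proof.* Fix $i$. Put $D_j=|\zeta_i-\zeta_j|^2$ and $U_j=|x_i-x_j|^2/(h\lambda(z_i))^2$. Conditions (2) and (4) imply $\lambda\in[1/\kappa,\kappa]$, and

$$
\kappa^{-4}D_j\le U_j\le\kappa^4D_j,\qquad|U_j-D_j|\le ChD_j^{3/2}.
$$

Let $t_0=1/(4\kappa^4)$ and $t_1=2\kappa^4$. Define

$$
G(t)=\frac1m\sum_{j\ne i}e^{-tU_j},\qquad G_0(t)=(\pi/t)^{d/2},\qquad\Delta=\|G-G_0\|_{C^1[t_0,t_1]}.
$$

Condition on $z_i$, and let $l\in\{0,1,2\}$ and $t\in[t_0,t_1]$. The derivative $G^{(l)}(t)$ has variance at most $C/m$ and mean $(1-1/n)\int_{\Omega_h}(-U)^le^{-tU}\,d\zeta$.

Replacing $U$ by $D$ changes this integral by $O(h)$. Extending it to $\mathbb R^d$ changes it by $O(e^{-c\,\mathrm{dist}(\zeta_i,\partial\Omega_h)^2})$, and gives $G_0^{(l)}(t)$. Now average over $z_i$ using (G3), and apply $\sup|f|^2\le C\int(f^2+f'^2)$ on $[t_0,t_1]$. This yields

$$
\mathbb E\Delta^2\le C(1/k+h). \tag{17}
$$

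*Typical rows.* Let $\Delta_0$ be a small constant, and suppose $\Delta\le\Delta_0$. For $t\in[t_0,t_1]$, the entropy of $\nu_{tU}$ is

$$
\log(mG(t))-tG'(t)/G(t)=\log k-\tfrac d2\log t+O(\Delta).
$$

The entropy decreases in $t$, so $P_i=\nu_{t^*U}$ with $|t^*-1|\le C\Delta\le1/2$. Both $t^*U_j$ and $D_j$ lie in $[2t_0U_j,\,t_1U_j]$. Their squared difference is at most $C(\Delta^2+h^2)(1+U_j)^3$. By Lemma 1,

$$
\mathrm{KL}(P_i\|Q_i^Z)\le C(\Delta^2+h^2)\,\frac{G(t_0)}{G(t_1)}\le C(\Delta^2+h^2).
$$

*Remaining rows.* Let $D_{(k)}$ be the $k$-th smallest of the $D_j$, $j\ne i$. Let $\nu$ be uniform on the corresponding $k$ indices. Since $\nu$ and $P_i$ have the same entropy, $\mathrm{KL}(\nu\|P_i)\ge0$ gives $\mathbb E_{P_i}U\le\mathbb E_\nu U$. This also holds in the tied case $\sigma_i\to0$, where $P_i$ has entropy at least $\log k$. Hence, for every sample,

$$
\mathrm{KL}(P_i\|Q_i^Z)\le\mathbb E_{P_i}D+\log(S_i^Z/k)\le X,\qquad X:=\kappa^4D_{(k)}+S_i^Z/k.
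$$

By (G1) and Chernoff's bound, $\mathbb P(D_{(k)}>r^2)\le e^{-ckr^d}$ for $r\ge C$. Given $z_i$, the variable $S_i^Z/k$ has bounded mean and variance at most $C/k$. Thus $\mathbb E(X-C)_+\le C/k$ for $C$ large enough, and every event $\mathcal B$ satisfies

$$
\mathbb E[X\mathbf 1_{\mathcal B}]\le C\,\mathbb P(\mathcal B)+C/k. \tag{18}
$$

Take $\mathcal B=\{\Delta>\Delta_0\}$ and use (17). This proves the bound on $\mathbb E\mathcal L(Z)$.

*The symmetric term.* Let $s_i=S_i^Z/(m\pi^{d/2})$. The computation behind (17) gives $\mathbb E(s_i-1)^2\le C(1/k+h)$. Since $\log s\le s-1$,

$$
\mathcal R(Z)\le\frac1n\sum_i(s_i-1-\log s_i).
$$

If $s_i\ge1/2$, the summand is at most $C(s_i-1)^2$. Otherwise it is at most $D_{(k)}$, because $S_i^Z\ge ke^{-D_{(k)}}$. Apply (18) with $\mathcal B=\{s_i<1/2\}$. ∎

**Lemma 3.** *Under the assumptions of Theorem 3, there is $K=K(\Omega,\kappa)$ such that, with $\Gamma$ from Theorem 1 and $k_0$ large enough, $\mathbb E\min\{1,W\}\le Ce^{-ck}$.*

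*Proof.* Let $\delta\le1/2$ be a constant to be chosen, and put $\mu=m\delta^d$. Let $\mathcal A'$ be a maximal $\delta$-separated subset of $\Omega_h$. Call $v\in\mathcal A'$ *typical* if

$$
n_v:=\#\{j:|\zeta_j-v|<\delta\}\ge c_0\mu\qquad\text{and}\qquad\Phi_v:=\sum_je^{-|\zeta_j-v|/\delta}\le C_0\mu .
$$

Consider $q$ points of $\mathcal A'$ at mutual distance at least one. Over these points, $\sum_vn_v$ is binomial with mean at least $c\mu q$, by (G1). Likewise, $\sum_v\Phi_v$ is a sum of $n$ independent variables in $[0,C]$, with total mean at most $C\mu q$. We can thus choose $c_0,C_0$, depending only on $\Omega$, so that Chernoff's bound gives probability at most $e^{-c\mu q}$ that all $q$ points violate a given one of the two conditions.

If all $q$ points are atypical, at least half of them violate the same condition. A union bound over subsets gives

$$
\mathbb P(\text{all }q\text{ points are atypical})\le2^{q+1}e^{-c\mu q}. \tag{19}
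$$

*Typical neighborhoods are regular.* Suppose that all $v\in\mathcal A'$ within $\rho+1$ of $a$ are typical. Then (R1) holds for $K\ge1/(c_0\delta^d)$.

For $i\in I_a$, choose $v\in\mathcal A'$ within $\delta$ of $\zeta_i$, and let $S(\sigma)=\sum_{j\ne i}e^{-|x_i-x_j|^2/\sigma^2}$. If $c_0\mu\ge2$, then (2) gives

$$
S(\delta h)\ge c\mu,\qquad S(\sqrt2\,\delta h)\le C\Phi_v\le C\mu,
$$

with constants independent of $\delta$. By Jensen's inequality, the entropy of a distribution $P$ is at most $2\log\sum_j\sqrt{P(j)}$. The entropy of row $i$ at bandwidth $\delta h$ is therefore at most

$$
\log\frac{S(\sqrt2\,\delta h)^2}{S(\delta h)}\le\log(C\delta^dm).
$$

Fix $\delta$ so small that this is less than $\log k$. Entropy increases with the bandwidth, so $\sigma_i>\delta h$. The entropy of $P_i$ is at least $\log S(\sigma_i)$, so $S(\sigma_i)\le k$. Hence

$$
P_i(j)\ge k^{-1}e^{-\kappa^2|\zeta_i-\zeta_j|^2/\delta^2}.
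$$

This is (R2) for a suitable constant $K$. We now fix $K$, then $\Gamma$, and finally $k_0$.

*Large gaps are unlikely.* Let $1\le r\le\operatorname{diam}\Omega_h$. By (G1), the open ball $B(a,r)$ contains $q\ge\max\{1,cr^d\}$ points of $\mathcal A$ at mutual distance greater than $2\rho+3$. If $r_a\ge r$, each of them is irregular, and so has an atypical point within distance $\rho+1$. There are at most $C^q$ choices for these atypical points. By (19), for $k\ge k_0$,

$$
\mathbb P(r_a\ge r)\le e^{-ckr^d}.
$$

In particular, the probability that no regular point exists is at most $e^{-ck}$. Since $h^d|\mathcal A|\le C$ and $d\ge2$,

$$
\mathbb E\min\{1,W\}\le e^{-ck}+C\sum_{r=1}^\infty e^{\Gamma(r+1)^2-ckr^d}\le Ce^{-c'k}
$$

for $k_0$ large enough. ∎

**Proof of Theorem 3.** Take $k_0$ so large that also $h\le h_0$ and $m\ge4K$. For a large constant $C$, put

$$
\xi=C\big(\mathcal L(Z)+\mathcal R(Z)+\min\{1,W\}\big).
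$$

Lemmas 2 and 3 give the bound on $\mathbb E\xi$. If $W>1$, then $\xi\ge1$ and both claims are trivial. If $W\le1$, they follow from Theorem 1, because a minimizer of either loss satisfies $\mathcal L(\hat Y)\le\mathcal L(Z)+\mathcal R(Z)$. ∎

### A.7 Proof of Proposition 3

It suffices to treat $N=d+1$. Let $q$ be a large integer and $\varepsilon=\sqrt d/q$. In the first model, the latents are the centers of the $q^d$ grid cubes of $\Omega$, and $g(z)=(z,0)$.

For the second model, put

$$
\alpha=\int_0^1\cos(q^{-1}\sin2\pi s)\,ds=1-\frac1{4q^2}+O(q^{-4}).
$$

Let $\omega$ be a unit-speed plane curve with tangent angle $q^{-1}\sin(2\pi\alpha qs)$ at time $s$. Its curvature is at most $2\pi$, its first component has derivative at least $1/2$, and

$$
\omega\big(s+1/(\alpha q)\big)=\omega(s)+(1/q,0).
$$

Hence $\tilde g(z)=(\omega_1(z^1),z^2,\dots,z^d,\omega_2(z^1))$ satisfies (2) and (3) with an absolute constant.

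Divide the first coordinate of each latent by $\alpha$. The new latents still form an $\varepsilon$-net of $\Omega$. After a translation of $\omega$, their images under $\tilde g$ are exactly the data of the first model.

The root mean square distance to the centroid differs between the two latent configurations by at least $c/q^2$. For either configuration, it differs from that of $hY$ by at most $\mathrm{err}(Y)$. One of the two errors is therefore at least $c\varepsilon^2$. ∎
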